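# A Short Proof That Grouped Fixed-Effects Estimation Is Robust

Claude

*Autonomous unpublished manuscript*

**Abstract**

González-Casasús (2026) proves that the grouped fixed-effects estimator, run with too many groups, splits the true groups without mixing them and estimates the common slope as well as the oracle. This paper gives a shorter and more elementary proof under the same assumptions. The original proof needs separate arguments for large and small estimated groups. Here one inequality, obtained by moving a single unit, covers groups of every size. No earlier result on grouped fixed-effects is invoked, and the only outside input is Davydov's covariance inequality. A brief proof of the companion theorem on weak separation is also included.

JEL Classification: C23, C38, C13.

Key words: Grouped Fixed-Effects, Overspecification, Oracle Equivalence, Hartigan's Method.

## 1 Introduction

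The grouped fixed-effects (GFE) estimator of Bonhomme and Manresa (2015) (hereafter BM) sorts the units of a panel into $G$ groups and fits one time path to each. The true number of groups is rarely known, so one would like a generous choice of $G$ to do no harm. Theorem 1 of González-Casasús (2026) (hereafter GC) gives conditions under which this is so. With probability approaching one, no estimated group mixes two true groups, and the slope estimate is asymptotically equivalent to the oracle's.

The difficulty lies in the first claim. A spare group may hold only a few units, and its fitted path then follows their errors and need not approach any true path. GC deals with this in stages. Groups above a size threshold are shown to be pure, and a large pure group is found inside every true group. A small mixed group is then excluded by a second comparison, which keeps its noisiest member and moves all the others.

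This paper replaces those stages with one inequality. Take an estimated group $S$ of size $m$. Let $\lambda_i$ be the squared distance from the true path of unit $i$ to the average true path in $S$. Let $s_i$ be the mean squared noise of the unit, with average $\bar s_S$ over $S$. Since moving $i$ cannot improve the fit,

$$\lambda_i\le \frac{s_i-\bar s_S}{m}+8\varepsilon\qquad\text{for all } i\in S, \tag{1}$$

where $\varepsilon=o_p(1)$. Dropping $\bar s_S$ gives $\lambda_i\le s_i/m+8\varepsilon$. Summing over $S$ cancels the noise and gives $\lambda_i\le 8m\varepsilon$. The smaller of these bounds is at most $8\varepsilon+\sqrt{8\varepsilon s_i}$, whatever the value of $m$. The members of $S$ therefore have nearly the same true path.

The proof also needs less machinery. GC imports BM's theorems on consistency and classification, the Bernstein inequality of Merlevède, Peligrad and Rio (2011), and a theorem on independent mixing sequences from Bradley (2005). Two short moment calculations suffice here.

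**Related Literature.** GC's is the only earlier proof of the theorem that I know. Liu, Shang, Zhang and Zhou (2020) obtain a related classification result for group-specific slopes. I take from GC the use of nearly orthogonal error paths and the expansion of a unit's distance to its group mean. The passage from classification to slope equivalence is also GC's argument, condensed by writing it with projections. The preliminary rate and the proof under weak separation streamline arguments of BM and GC. The moment count for mixing sequences is classical; see, e.g., Doukhan and Louhichi (1999).

The formula for the gain from moving one point underlies Hartigan's (1975) algorithm; see also Telgarsky and Vattani (2010). It appears in GC's Lemma B.3, but is used there only to say that each unit is assigned to its nearest center, which discards a factor $m/(m-1)$. Lederman et al. (2026) show that this factor offsets a point's pull on its own center, in a correctly specified two-component Gaussian mixture with equal variances. With unequal variances the offset fails unit by unit. The observation made here is that it still holds on summing over a group, and that this makes the group's size irrelevant.

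Section 2 sets up the model, Sections 3 and 4 state the two theorems, and Section 5 concludes. Complete proofs are in the Appendix. Theorems and assumptions carry GC's numbers.

## 2 Model and GFE Estimator

The data satisfy

$$y_{it}=x_{it}'\beta^0+\alpha^0_{g_i^0t}+v_{it},\qquad i\in[N],\ t\in[T],$$

with $x_{it}\in\mathbb R^d$ and true memberships $\gamma^0=(g_i^0)\in[G^0]^N$. The integers $d$, $G^0$ and $G$ are fixed. An assignment $\gamma=(g_i)\in\Gamma_G:=[G]^N$ is identified with the partition into its nonempty groups, called cells. The GFE estimator $(\hat\beta_G,\hat\alpha,\hat\gamma)$ minimizes

$$Q(b,a,\gamma)=\frac1{NT}\sum_{i,t}(y_{it}-x_{it}'b-a_{g_it})^2 .$$

The oracle $(\tilde\beta,\tilde\alpha)$ minimizes $Q(b,a,\gamma^0)$. The estimated and true groups are $\hat{\mathcal C}_g=\{i:\hat g_i=g\}$ and $\mathcal C^0_g=\{i:g^0_i=g\}$.

Each theorem concerns the estimator used in GC's proof of it. In Theorem 1, $(b,a)$ is fitted by ordinary least squares given $\gamma$, so the fitted effects are cell means of $y_{it}-x_{it}'\hat\beta_G$. Remark 1 in Appendix B shows that the theorem would be false under a binding constraint on the effects. In Theorem 2, $(b,a)$ ranges over the compact set $\mathcal B\times\mathcal A^{GT}$ of Assumption 1(a).

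The symbol $|\cdot|$ denotes Euclidean norm, operator norm or cardinality. For paths in $\mathbb R^T$ put $\langle f,h\rangle_T=T^{-1}\sum_tf_th_t$. For arrays in $\mathbb R^{NT}$ put $\langle f,h\rangle=(NT)^{-1}\sum_{i,t}f_{it}h_{it}$. The associated norms are $\|\cdot\|_T$ and $\|\cdot\|$. The $NT\times d$ covariate matrix is $x$, and $x_i,y_i,v_i$ are the blocks of unit $i$. A bar with subscript $S$ denotes an average over the units in $S$.

The orthogonal projection $P_\gamma$ replaces each entry of an array by its cell mean at the same date. The partition $\gamma^0\wedge\gamma$ is the common refinement of $\gamma^0$ and $\gamma$. Limits are taken as $N,T\to\infty$, and "w.p.a.1" means with probability approaching one.

## 3 Overspecification of Groups

The first two assumptions originate in BM.

**Assumption 1.** *For some constant $M$:*

(a) $\beta^0$ and all $\alpha^0_{gt}$ lie in fixed compact sets $\mathcal B\subset\mathbb R^d$ and $\mathcal A\subset\mathbb R$;

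(b) $\mathbb E|x_{it}|^2\le M$ and $\mathbb E[x_{it}v_{it}]=0$;

(c) $\mathbb Ev_{it}=0$ and $\mathbb Ev_{it}^4\le M$;

(d) $\big|\sum_{i,t,s}\mathbb E[v_{it}v_{is}x_{it}'x_{is}]\big|\le MNT$;

(e) $\sum_{i,j}|\mathbb E\langle v_i,v_j\rangle_T|\le MN$;

(f) $\big|\sum_{i,j,t,s}\mathrm{Cov}(v_{it}v_{jt},v_{is}v_{js})\big|\le MN^2T$;

(g) the least eigenvalue $\hat\rho(\gamma)$ of $x'(I-P_{\gamma^0\wedge\gamma})x/(NT)$ satisfies $\min_{\gamma\in\Gamma_G}\hat\rho(\gamma)\to_p\rho>0$.

**Assumption 2.** *There are positive constants $a_1,a_2,d_1,d_2,M^*$ such that, for all $i,t$ and all distinct true groups $g,\tilde g$:*

(a) $|\mathcal C^0_g|/N\to_p\pi_g>0$;

(b) $\|\alpha^0_g-\alpha^0_{\tilde g}\|_T^2\to_pc_{g,\tilde g}>0$;

(c) the processes $\{v_{it}\}_t$, $\{\alpha^0_{gt}-\alpha^0_{\tilde gt}\}_t$ and $\{(\alpha^0_{gt}-\alpha^0_{\tilde gt})v_{it}\}_t$ have strong mixing coefficients at most $\exp(-a_1\ell^{d_1})$ at lag $\ell$, and the last has mean zero;

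(d) $\mathbb P(|v_{it}|>z)\le\exp(1-(z/a_2)^{d_2})$ for all $z>0$;

(e) $\sup_i\mathbb P(T^{-1}\sum_t|x_{it}|>M^*)=o(T^{-p})$ for all $p>0$.

GC adds two conditions, both stated in Appendix A. Assumption 4 makes the errors independent across units and controls the second moments of the covariates. Assumption 5 keeps the spare groups from picking up structure in the covariates.

**Theorem 1 (GC).** *Let $G\ge G^0$, let Assumptions 1, 2 and 4 hold, and let $N/T^\nu\to0$ for some $\nu>0$.*

(a) *W.p.a.1, every $\hat{\mathcal C}_g$ is contained in some $\mathcal C^0_{\tilde g}$.*

(b) *If also Assumption 5 holds and $\sqrt{NT}(\hat\beta_{G^0}-\beta^0)=O_p(1)$, then $\hat\beta_G=\hat\beta_{G^0}+o_p(1/\sqrt{NT})$.*

The proof of part (a) first shows that every true path is close to the center of some large estimated group. Each unit thus has somewhere to go at a cost of about its own noise $s_i$. Comparing this cost with the gain from leaving its current group gives (1).

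The same proof yields two further facts. First, global minimization is not needed for part (a). It is enough that the fit is no worse than at the true parameters, that the effects are cell means, and that, at the fitted slope, no move of one unit improves the fit once the means are updated. Second, Assumption 2(b) enters only in the last line. Without it, units placed together still have uniformly close true paths; see (A.1).

## 4 Weak Group Separation

GC's second theorem takes $G=G^0$ and lets the true paths approach one another. Write $\hat\beta=\hat\beta_{G^0}$.

**Assumption 3.**

(a) Assumption 2(a) holds.

(b) For some $\kappa>0$ and a nonrandom sequence $c_T>(N\wedge T)^{-1/4+\kappa}$, one has $\|\alpha^0_g-\alpha^0_{\tilde g}\|_T^2>c_T$ whenever $g\ne\tilde g$.

(c) For some $r>2$ and $\tau>0$, the processes $\{v_{it}^2\}_t$ and $\{(\alpha^0_{gt}-\alpha^0_{\tilde gt})v_{it}\}_t$ are strictly stationary with uniformly bounded moments of order $r+\tau$. The latter have mean zero. Their strong mixing coefficients are bounded by one sequence $a[\ell]$ with $\sum_{\ell\ge0}(\ell+1)^{r/2-1}a[\ell]^{\tau/(r+\tau)}<\infty$.

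(d) $\sup_i\mathbb P(T^{-1}\sum_t|x_{it}|\ge\tilde M)=O(T^{-r/2})$ for some constant $\tilde M$.

**Theorem 2 (GC).** *Let $G=G^0$, let Assumptions 1 and 3 hold, and let $NT^{-r/2}c_T^{-r}\to0$.*

(a) *W.p.a.1, after relabeling, $\hat g_i=g_i^0$ for all $i$.*

(b) $\hat\beta=\tilde\beta+o_p(1/\sqrt{NT})$.

There are no spare groups in this case. The preliminary rate used for Theorem 1 locates every center, and one comparison of distances finishes the proof.

## 5 Conclusion

Small spare groups do not need an argument of their own. When the gain from removing a unit is counted exactly, the noise terms cancel over each group, and one inequality rules out mixing at every group size. As in GC, Assumption 5 is then what turns correct classification into equivalence of the slopes.

## References

Bonhomme, S. and Manresa, E. (2015), 'Grouped patterns of heterogeneity in panel data', *Econometrica* **83**(3), 1147–1184.

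Bradley, R. C. (2005), 'Basic properties of strong mixing conditions. A survey and some open questions', *Probability Surveys* **2**, 107–144.

Davydov, Yu. A. (1968), 'Convergence of distributions generated by stationary stochastic processes', *Theory of Probability and Its Applications* **13**(4), 691–696.

Doukhan, P. and Louhichi, S. (1999), 'A new weak dependence condition and applications to moment inequalities', *Stochastic Processes and their Applications* **84**(2), 313–342.

González-Casasús, O. (2026), 'Grouped fixed-effects estimation is more robust than you think', Economics Working Paper 1954, Universitat Pompeu Fabra.

Hartigan, J. A. (1975), *Clustering Algorithms*, Wiley.

Lederman, R. R., Silva-Sánchez, D., Chen, Z., Mordant, G., Balanov, A. and Bendory, T. (2026), 'The catastrophic failure of the k-means algorithm in high dimensions, and how Hartigan's algorithm avoids it', arXiv:2602.09936.

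Liu, R., Shang, Z., Zhang, Y. and Zhou, Q. (2020), 'Identification and estimation in panel models with overspecified number of groups', *Journal of Econometrics* **215**(2), 574–590.

Merlevède, F., Peligrad, M. and Rio, E. (2011), 'A Bernstein type inequality and moderate deviations for weakly dependent sequences', *Probability Theory and Related Fields* **151**(3), 435–474.

Rio, E. (2017), *Asymptotic Theory of Weakly Dependent Random Processes*, Springer.

Telgarsky, M. and Vattani, A. (2010), 'Hartigan's method: k-means clustering without Voronoi', *Proceedings of Machine Learning Research* **9**, 820–827.

Yokoyama, R. (1980), 'Moment bounds for stationary mixing sequences', *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* **52**(1), 45–57.

## Appendix

Section A derives the theorems from three lemmas, which are proved in Section B.

## A Proofs of Main Results

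### A.1 Proof of Theorem 1

**Assumption 4.**

(a) The error processes $\{v_{it}\}_t$ of different units are mutually independent.

(b) For some constant $M_2$ and all $p>0$, $\sup_i\mathbb P(T^{-1}\sum_t|x_{it}|^2>M_2)=o(T^{-p})$.

Call $\gamma\in\Gamma_G$ a refinement if each of its cells lies in one true group. For a refinement, put $\Pi_\gamma=P_\gamma-P_{\gamma^0}$. In this notation GC's within-cell and between-cell moments are

$$\widehat W(\gamma)=\frac{x'(I-P_\gamma)x}{NT},\qquad \Omega(\gamma)=\frac{x'\Pi_\gamma x}{NT},\qquad \delta(\gamma)=\frac{x'\Pi_\gamma v}{NT},\qquad D(\gamma)=\frac{v'\Pi_\gamma v}{NT}.$$

Since $\gamma^0\wedge\gamma=\gamma$, Assumption 1(g) gives $\widehat W(\gamma)\succeq(\rho/2)I$ for all refinements, w.p.a.1. Let $\tilde\gamma$ maximize $D$ among refinements, and let $\mathcal N_{c,K}$ be the set of refinements with

$$NT\,[D(\tilde\gamma)-D(\gamma)]\le K+c\,NT\,\delta(\gamma)'\widehat W(\gamma)^{-1}\delta(\gamma).$$

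**Assumption 5.** *For some $c>1$ and every $K>0$,*

$$\sup_{\gamma\in\mathcal N_{c,K}}\big\{|\Omega(\gamma)|+\sqrt{NT}\,|\delta(\gamma)|\big\}=o_p(1).$$

The first lemma finds a good center for each true group. Let $\sigma(g)$ be the label of an estimated group that holds the most members of $\mathcal C^0_g$. It holds at least $|\mathcal C^0_g|/G$ of them. Put $\eta=(N\wedge T)^{-1/4}$.

**Lemma A.1.** *Let $G\ge G^0$ and let Assumptions 1 and 2(a) hold. Any estimator with $Q(\hat\beta,\hat\alpha,\hat\gamma)\le\|v\|^2$, the value at the true parameters, satisfies*

$$|\hat\beta-\beta^0|+\max_{g\in[G^0]}\|\hat\alpha_{\sigma(g)}-\alpha^0_g\|_T=O_p(\eta).$$

The second says that the error paths are nearly orthogonal to one another and to differences of true paths.

**Lemma A.2.** *Under Assumptions 1, 2(c)–(d) and 4(a), if $N/T^\nu\to0$, then*

$$\max_i\|v_i\|_T=O_p(1),\qquad \max_{i\ne j}|\langle v_i,v_j\rangle_T|+\max_{i,g,\tilde g}|\langle\alpha^0_g-\alpha^0_{\tilde g},v_i\rangle_T|=o_p(1).$$

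The third is deterministic and contains the new step.

**Lemma A.3.** *Let $r_i=\mu_i+u_i\in\mathbb R^T$ and $s_i=\|u_i\|_T^2$ for $i\in[N]$. Take a partition of $[N]$ for which $\sum_S\sum_{i\in S}\|r_i-\bar r_S\|_T^2$ cannot be lowered by moving one unit to another cell. Suppose that, for some $\varepsilon\ge0$:*

(i) *$|\langle u_i,u_j\rangle_T|\le\varepsilon$ for all $i\neq j$, and $|\langle\mu_j-\mu_k,u_i\rangle_T|\le\varepsilon$ for all $i,j,k$;*

(ii) *for every $i$, some cell $R$ satisfies $\|r_i-\bar r_R\|_T^2\le(1-1/|R|)s_i+\varepsilon$.*

*Then $\|\mu_i-\bar\mu_S\|_T^2\le8\varepsilon+\sqrt{8\varepsilon s_i}$ for every cell $S$ and every $i\in S$.*

*Proof of Theorem 1.* (a) Set $\mu_i=\alpha^0_{g_i^0}$ and $u_i=v_i-x_i(\hat\beta_G-\beta^0)$, so that $r_i=y_i-x_i\hat\beta_G$. The partition $\hat\gamma$ minimizes the sum in Lemma A.3 over $\Gamma_G$. We check (i) and (ii) with a random $\varepsilon=o_p(1)$.

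Assumption 4(b) and a union bound give $\max_iT^{-1}\sum_t|x_{it}|^2=O_p(1)$. Hence $\max_i\|u_i-v_i\|_T=o_p(1)$ by Lemma A.1. As the true paths are bounded, the Cauchy–Schwarz inequality carries the bounds of Lemma A.2 over from $v$ to $u$. This gives (i) and $\max_is_i=O_p(1)$.

For (ii), take $R=\hat{\mathcal C}_{\sigma(g_i^0)}$. Its mean $\bar r_R=\hat\alpha_{\sigma(g_i^0)}$ is within $o_p(1)$ of $\mu_i$ by Lemma A.1, and $1/|R|=O_p(1/N)$ by Assumption 2(a). So, uniformly in $i$,

$$\|r_i-\bar r_R\|_T^2=s_i+o_p(1)=(1-1/|R|)s_i+o_p(1).$$

Lemma A.3 and the triangle inequality now give

$$\max_{i,j:\ \hat g_i=\hat g_j}\|\alpha^0_{g_i^0}-\alpha^0_{g_j^0}\|_T=o_p(1). \tag{A.1}$$

By Assumption 2(b), w.p.a.1 every such pair has $g_i^0=g_j^0$.

(b) Part (a) also applies with $G^0$ groups, since the eigenvalue bound over $\Gamma_G$ covers $\Gamma_{G^0}$. So w.p.a.1 the partition $\hat\gamma$ is a refinement and the $G^0$-group partition equals $\gamma^0$. Work on this event. Write $W,\Omega,\delta$ for $\widehat W(\hat\gamma),\Omega(\hat\gamma),\delta(\hat\gamma)$, and put $\Delta=x'(I-P_{\gamma^0})v/(NT)$.

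For a refinement $\gamma$, the projection $I-P_\gamma=(I-P_{\gamma^0})-\Pi_\gamma$ removes the true effects. Therefore

$$\min_aQ(\beta^0+e,a,\gamma)=\|(I-P_{\gamma^0})v\|^2-D(\gamma)-2e'[\Delta-\delta(\gamma)]+e'\widehat W(\gamma)e. \tag{A.2}$$

Let $e_0=\hat\beta_{G^0}-\beta^0$. Since $\widehat W(\gamma^0)=W+\Omega$, the normal equations at $\gamma^0$ and $\hat\gamma$ are $(W+\Omega)e_0=\Delta$ and $W(\hat\beta_G-\beta^0)=\Delta-\delta$. The first gives $\sqrt{NT}\Delta=O_p(1)$, by the assumed rate for $e_0$ and Assumption 1(b). Their difference gives

$$\hat\beta_G-\hat\beta_{G^0}=W^{-1}(\Omega e_0-\delta). \tag{A.3}$$

The value of (A.2) at the estimator is at most its value at $(e,\gamma)=(0,\tilde\gamma)$. With Young's inequality, this yields

$$D(\tilde\gamma)-D(\hat\gamma)\le(\Delta-\delta)'W^{-1}(\Delta-\delta)\le c\,\delta'W^{-1}\delta+\frac c{c-1}\Delta'W^{-1}\Delta .$$

The last term is $O_p(1/(NT))$, so $\liminf\mathbb P(\hat\gamma\in\mathcal N_{c,K})\to1$ as $K\to\infty$. Assumption 5 then gives $|\Omega|+\sqrt{NT}|\delta|=o_p(1)$, and (A.3) is $o_p(1/\sqrt{NT})$. □

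### A.2 Proof of Theorem 2

This proof uses Theorem 1 of Yokoyama (1980). A centered, strictly stationary process with the moment and mixing bounds of Assumption 3(c) satisfies $\mathbb E|T^{-1}\sum_tz_t|^r\le CT^{-r/2}$. The constant depends only on $r$, $\tau$ and those bounds; see also Rio (2017, Theorem 6.3).

*Proof of Theorem 2.* The case $G=1$ is trivial. Otherwise $c_T$ is bounded, so $NT^{-r/2}=o(c_T^r)=o(1)$. The moment bound, Assumption 3(d) and union bounds give

$$\max_{i,g,\tilde g}|\langle\alpha^0_g-\alpha^0_{\tilde g},v_i\rangle_T|=o_p(c_T),\qquad \max_i\Big(\|v_i\|_T+\frac1T\sum_t|x_{it}|\Big)=O_p(1).$$

Since $\eta=o(c_T)$, Lemma A.1 and Assumption 3(b) show that $\sigma$ is injective w.p.a.1. Relabel so that it is the identity. Uniformly over $i$, $g=g_i^0$ and $\tilde g\ne g$,

$$\begin{aligned}
&\|y_i-x_i\hat\beta-\hat\alpha_{\tilde g}\|_T^2-\|y_i-x_i\hat\beta-\hat\alpha_g\|_T^2\\
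&\quad=\|\hat\alpha_g-\hat\alpha_{\tilde g}\|_T^2+2\big\langle\hat\alpha_g-\hat\alpha_{\tilde g},\ v_i-x_i(\hat\beta-\beta^0)+\alpha^0_g-\hat\alpha_g\big\rangle_T\\
&\quad=\|\alpha^0_g-\alpha^0_{\tilde g}\|_T^2+2\langle\alpha^0_g-\alpha^0_{\tilde g},v_i\rangle_T+O_p(\eta)\ \ge\ c_T-o_p(c_T).
\end{aligned}$$

The second equality uses Lemma A.1 and, for the covariate term, the boundedness of $\hat\alpha_{gt}\in\mathcal A$. So w.p.a.1 every unit strictly prefers its true group, which is (a). On that event the GFE and oracle problems for $(b,a)$ coincide. With any ties resolved alike, $\hat\beta=\tilde\beta$, which gives (b). □

## B Proofs of Auxiliary Results

*Proof of Lemma A.1.* Put $e=\hat\beta-\beta^0$, $w_{it}=\hat\alpha_{\hat g_it}-\alpha^0_{g_i^0t}$, $f=xe+w$ and $P=P_{\gamma^0\wedge\hat\gamma}$. Because $Pw=w$,

$$\hat\rho(\hat\gamma)|e|^2\le\|(I-P)xe\|^2=\|(I-P)f\|^2\le\|f\|^2 .$$

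Also $\|w\|\le\|f\|+\|xe\|$. Assumptions 1(b) and (g) thus give $q:=|e|+\|w\|\le O_p(1)\|f\|$. The hypothesis reads $\|v-f\|^2\le\|v\|^2$, so

$$\|f\|^2\le2\langle v,xe\rangle+2\langle Pv,w\rangle\le2q\Big(\frac{|x'v|}{NT}+\|Pv\|\Big).$$

By convexity and Assumption 1(d), $\mathbb E|x'v/(NT)|^2\le N^{-1}\sum_i\mathbb E|x_i'v_i/T|^2\le M/T$.

At each date, $P$ acts as the same $N\times N$ projection matrix $(p_{ij})$, whose rank is $\sum_{i,j}p_{ij}^2\le GG^0$. By the Cauchy–Schwarz inequality,

$$\|Pv\|^4=\Big(\frac1N\sum_{i,j}p_{ij}\langle v_i,v_j\rangle_T\Big)^2\le\frac{GG^0}{N^2}\sum_{i,j}\langle v_i,v_j\rangle_T^2 . \tag{B.1}$$

Split each second moment on the right into squared mean and variance. Assumption 1(c) gives $|\mathbb E\langle v_i,v_j\rangle_T|\le M^{1/2}$. So, by Assumptions 1(e)–(f), the right side has expectation at most $GG^0(M^{3/2}/N+M/T)$.

Hence $q^2\le O_p(\eta)\,q$, that is, $q=O_p(\eta)$. Finally, the choice of $\sigma(g)$ gives

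$$\frac{|\mathcal C^0_g|}{GN}\,\|\hat\alpha_{\sigma(g)}-\alpha^0_g\|_T^2\le\|w\|^2,$$

and Assumption 2(a) completes the proof. □

*Proof of Lemma A.2.* Davydov's (1968) inequality states that

$$|\mathrm{Cov}(X,Y)|\le12\,\alpha^{1/2}(\mathbb EX^4\,\mathbb EY^4)^{1/4},$$

where $\alpha$ is the strong mixing coefficient between the $\sigma$-fields generated by $X$ and $Y$.

Let $z_t$ be any of the $O(N^2)$ centered processes

$$v_{it},\qquad v_{it}^2-\mathbb Ev_{it}^2,\qquad(\alpha^0_{gt}-\alpha^0_{\tilde gt})v_{it},\qquad v_{it}v_{jt}\quad(i\ne j).$$

Their moments of each order are uniformly bounded, by Assumptions 1(a) and 2(d). Fix an integer $k>4\nu$ and expand $\mathbb E(\sum_tz_t)^{2k}$ as a sum over $2k$-tuples of dates.

Suppose one entry $t$ of a tuple is more than $\sqrt T$ away from all the others. Write the product as $Az_tB$, where $A$ collects the earlier factors and $B$ the later ones. Then

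$$\mathbb E[Az_tB]=\mathrm{Cov}(Az_t,B)+\mathrm{Cov}(A,z_t)\,\mathbb EB .$$

For the first three kinds of process, this is $O(T^{-k})$ by Davydov's inequality and Assumption 2(c). For the fourth, independence factors the expectation into two of the first kind, so the same bound holds.

Sort each remaining tuple and cut it at the gaps larger than $\sqrt T$. Every piece has at least two entries, so there are $p\le k$ pieces. The first entry of a piece has at most $T$ possible values, and each later entry has at most $\sqrt T+1$. The number of these tuples is therefore $O\big(\sum_{p\le k}T^pT^{(2k-p)/2}\big)=O(T^{3k/2})$, and each contributes $O(1)$.

Thus $\mathbb E(T^{-1}\sum_tz_t)^{2k}=O(T^{-k/2})$, uniformly over the processes. Since $N^2T^{-k/2}\to0$, Markov's inequality and a union bound show that all the time averages are $o_p(1)$ simultaneously. Together with $\mathbb Ev_{it}^2\le M^{1/2}$, this proves the lemma. □

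*Proof of Lemma A.3.* Fix a cell $S$ of size $m$, and put $\lambda_i=\|\mu_i-\bar\mu_S\|_T^2$ for $i\in S$. The case $m=1$ is trivial, so let $m\ge2$. We first show that (ii) holds for the unit's own cell:

$$\|r_i-\bar r_S\|_T^2\le\Big(1-\frac1m\Big)s_i+\varepsilon . \tag{B.2}$$

If $R=S$, there is nothing to prove. Otherwise, move $i$ to $R$. The mean of $S$ shifts by $-(r_i-\bar r_S)/(m-1)$, so the sum of squares of $S$ falls by

$$\|r_i-\bar r_S\|_T^2+(m-1)\Big\|\frac{r_i-\bar r_S}{m-1}\Big\|_T^2=\frac m{m-1}\|r_i-\bar r_S\|_T^2 .$$

The sum of squares of $R$ rises by at most $\|r_i-\bar r_R\|_T^2\le s_i+\varepsilon$, as one sees by keeping its old center. The fall cannot exceed the rise, which gives (B.2).

Next, (i) implies

$$|\langle\mu_i-\bar\mu_S,u_i-\bar u_S\rangle_T|\le2\varepsilon,\qquad\langle u_i,\bar u_S\rangle_T\le\frac{s_i}m+\varepsilon,\qquad\|\bar u_S\|_T^2\ge\frac{\bar s_S}m-\varepsilon .$$

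Expanding the square of $r_i-\bar r_S=(\mu_i-\bar\mu_S)+u_i-\bar u_S$ therefore gives

$$\|r_i-\bar r_S\|_T^2\ge\lambda_i+\Big(1-\frac2m\Big)s_i+\frac{\bar s_S}m-7\varepsilon .$$

With (B.2), this is inequality (1): $\lambda_i\le(s_i-\bar s_S)/m+8\varepsilon$. Summing over $S$ gives $\sum_{j\in S}\lambda_j\le8m\varepsilon$. As $\bar s_S$ and all the $\lambda_j$ are nonnegative,

$$\lambda_i\le8\varepsilon+\min\{s_i/m,\ 8m\varepsilon\}\le8\varepsilon+\sqrt{8\varepsilon s_i}. \qquad\square$$

**Remark 1.** This example is not used in the proofs. It shows why the effects in Theorem 1 are taken to be cell means, as they are in GC's proof, and are not confined to $\mathcal A$.

Let $N\ge20$ and $T$ be even. Take two true groups of size $N/2$ with constant effects $\pm0.1$, and let $G=3$. Single out one unit in each group. The first has errors $\pm10$ at odd dates and the second has errors $\pm10$ at even dates. All other errors are zero. The signs of the errors and the scalar covariates $x_{it}=\pm1$ are independent and fair. Assumptions 1, 2 and 4 hold; for 1(g), apply (B.1) to $x$.

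Now restrict the fit to $\mathcal B=\{\beta^0\}$ and $\mathcal A=[-1,1]$. Any refinement leaves one true group unsplit. At half of the dates, that cell's squared residuals sum to at least $100(1-2/N)$. At the remaining dates, the noisy unit of the other group contributes at least $8.9^2$. So every refinement has $NQ\ge89.6-100/N\ge84.6$.

Placing the two noisy units together in the spare group, with effect equal to the sign of the current error, gives $NQ\le9.1^2+1.1^2=84.02$. Every constrained minimizer therefore mixes the true groups.
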